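# Lossless Convexification of Free-Time Lofted Gliding at Constant Air Density, with a Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the maximization of the final speed of an unpowered lifting vehicle, with free final time, a prescribed final position, a prescribed descending final flight path angle and an altitude ceiling. The model is the nonlinear planar point-mass model with gravity, constant air density and a parabolic drag polar. Suppose that the path curvature is bounded, that the flight path angle is confined between its initial and final values, and that the aerodynamic coefficients satisfy two pointwise inequalities. Suppose also that the final speed can reach the threshold at which zero-lift drag balances the weight component along the final direction. Then the entire problem is equivalent to one convex program, without linearization, and its solution is unique. The threshold is sharp: for every descending final angle, there are instances with non-global local optima just below it. When an initial pull-up is allowed, every unsaturated regular extremal within explicit bounds on lift-to-drag ratio, speed, angle and curvature is shown to be the unique global optimum.

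**Keywords** Lossless convexification · Global optimality · Free final time · Gliding flight · Maximum principle

## 1 Introduction

A basic problem of mid-course guidance is to bring a lifting vehicle to a given point, at a given flight path angle, with as much speed as possible. Kwon and Choi [1] studied it under an altitude ceiling. They chose convex programming because it promises reliable convergence without a good initial guess. In powered descent, lossless convexification keeps this promise and gives the global optimum [2, 3]. In aerodynamic flight, however, the dynamics themselves are non-convex.

Existing methods therefore combine relaxation with linearization. Liu et al. [4] and Kwon and Choi [1] relax the quadratic relation between lift and drag, and solve a sequence of linearized problems. The approach has been developed for three-dimensional and long-range flight [5, 6]. The exactness results in this line concern the control constraint. They do not show that a limit of the sequence is globally optimal for the nonlinear problem, as Li et al. [7] point out for their own recent tightness theorem.

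In this paper, the dynamics of the glide phase are convexified as well, with the final time left free. Mass and air density are constant. The contributions are the following.

(a) When the initial flight path angle is the largest one allowed and the final angle is the smallest, the problem with a ceiling and a curvature bound is equivalent to one convex program (Theorem 1). This requires a final speed at or above a threshold and two pointwise aerodynamic inequalities. The range and the initial speed may be arbitrarily large.

(b) When the vehicle may first pull up, as after a level launch, the maximum principle is sufficient for unique global optimality of unsaturated regular extremals within an explicit envelope (Theorem 2). The ceiling may be active.

(c) The threshold cannot be lowered, for any final angle (Theorem 3). Just below it there are instances with a local optimum that is worse than the global one by an arbitrarily large factor.

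Several ingredients are classical. Describing a convex curve by its radius of curvature as a function of its direction is Born's device for the elastica [8], which Miura [9] used to prove uniqueness. Without gravity and constraints, the present problem reduces to the length-penalized elastica, for which Miura and Wheeler [10] proved global minimality of a class of arcs with monotone curvature. The speed coordinate used below is a direction-dependent form of Siacci's space function [11], and it acts like Kelley's transformation for singular arcs [12]. Comparing trajectories by Green's theorem follows Miele [13]. The new step is to show that gravity, which couples speed and path, is compatible with convexity in these coordinates down to the threshold speed.

Section 2 formulates the problem. Section 3 gives the convex program and the two optimality theorems, and Sect. 4 treats sharpness. Section 5 concludes. The detailed proofs are in the appendices.

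## 2 Problem Formulation

### 2.1 Mid-course Glide Trajectory

The model is that of [1] after burnout, with constant density $\rho$ and no lift at zero angle-of-attack $\alpha$:

$$L=\tfrac12\rho V^2S_{\rm ref}C_{L1}\alpha,\qquad D=\tfrac12\rho V^2S_{\rm ref}\left(C_{D0}+C_{D2}\alpha^2\right).$$

Let $x,y,V,\gamma$ be the downrange, altitude, speed and flight path angle. With mass $m$ and gravitational acceleration $g$, put

$$E=\frac{V^2}{2g},\qquad \ell=\frac{\rho S_{\rm ref}C_{L1}}{2m}\alpha,\qquad a=\frac{\rho S_{\rm ref}C_{D0}}{m},\qquad b=\frac{4mC_{D2}}{\rho S_{\rm ref}C_{L1}^2}.$$

In terms of the arc length $s$, the equations of motion are

$$x_s=\cos\gamma,\quad y_s=\sin\gamma,\quad \gamma_s=\kappa:=\ell-\frac{\cos\gamma}{2E},\quad E_s=-\sin\gamma-E(a+b\ell^2).\tag{1}$$

The curvature $\kappa$ is taken as the control. The maximum lift-to-drag ratio is $1/\sqrt{ab}$. The minimum-drag speed $V_{\rm md}$ of level flight corresponds to $E_{\rm md}=\frac12\sqrt{b/a}$.

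Let $-\pi/2<\gamma_{\rm f}<0$ and $\gamma_{\rm f}<\gamma_0\le\gamma_{\max}<\pi/2$. The length $s_{\rm f}$, and hence the flight time, is free.

**P0**: maximize $E_{\rm f}=E(s_{\rm f})$ subject to:

- *Dynamics*: Eq. (1), with $E>0$.
- *State constraint*: $y\le y_{\max}$ and $\gamma_{\rm f}\le\gamma\le\gamma_{\max}$.
- *Control constraint*: $\kappa$ is measurable and $|\kappa|\le\bar\kappa$.
- *Initial condition*: $(x,y,\gamma,E)=(x_0,y_0,\gamma_0,E_0)$.
- *Final condition*: $(x,y,\gamma)=(x_{\rm f},y_{\rm f},\gamma_{\rm f})$.

A trajectory that satisfies these conditions is called *admissible*. Its path is a graph $y(x)$, and local optimality refers to the $C^1$ distance between graphs. The path is called *lofted* if $\gamma$ is non-increasing.

### 2.2 Transformation of Dynamic Equations

Expanding $\ell^2$ in (1) produces the exact derivative $b\kappa\cos\gamma$. With $z=E+b\sin\gamma$, we obtain

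$$z_s=-(A+bE\kappa^2),\qquad \gamma_s=\kappa,\qquad A=\sin\gamma+aE+\frac{b\cos^2\gamma}{4E}.\tag{2}$$

Here $A$ is the deceleration in straight flight, in units of $g$. All functions are regarded as functions of $(z,\gamma)$, and a prime denotes $\partial/\partial\gamma$ at fixed $z$. Define

$$\omega=\sqrt{bE/A},\qquad h=A'/A,\qquad \beta=2A\omega_z,\qquad u=\omega\kappa.\tag{3}$$

Thus $z_s=-A(1+u^2)$, and $u$ is a normalized curvature.

Fix a required final value $\bar E=\bar V^2/(2g)\le E_0$, and let

$$\mathcal D=\{(z,\gamma):\ \gamma_{\rm f}\le\gamma\le\gamma_{\max},\ E\ge\bar E\}.$$

**Assumption 1** $\bar E\ge E_{\rm T}:=\sin|\gamma_{\rm f}|/a$.

Equivalently, the zero-lift drag at speed $\bar V$ is at least $mg\sin|\gamma_{\rm f}|$. In particular, $A>0$ on $\mathcal D$.

**Assumption 2** On $\mathcal D$,

$$A+A''>0,\qquad h_z+u\beta_z<0\quad\text{for }-\bar\kappa\omega\le u\le0.\tag{4}$$

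These inequalities do not involve the end points, the ceiling or the initial speed. Appendix B gives them in closed form and proves the following sufficient condition.

**Proposition 1** *Under Assumption 1, Assumption 2 holds if $\bar\kappa\le\sqrt{a/b}$ and*

$$(L/D)_{\max}\ge2,\qquad \bar V\ge2V_{\rm md},\qquad \gamma_{\max}\le30^\circ.\tag{5}$$

The number $\sqrt{a/b}$ is the value of $\ell$ at the maximum lift-to-drag ratio.

## 3 Formulation to Convex Programming

### 3.1 Reduction to Lofted Paths

The first step shows that valleys in the path never save speed.

**Lemma 1** *Let Assumptions 1 and 2 hold, and consider an admissible trajectory with $E_{\rm f}\ge\bar E$. Suppose that, on $[x_1,x_{\rm f}]$, its path lies on or below its tangent at $x_1$. Replacing that part by its least concave majorant gives an admissible trajectory. The final speed increases strictly unless the path is unchanged.*

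If $\gamma_{\max}=\gamma_0$, the lemma applies with $x_1=x_0$. Only lofted paths then need to be considered.

### 3.2 Change of Independent Variable

A lofted path defines a finite measure $\nu$ on $[\gamma_{\rm f},\gamma_0]$, where $\nu(J)$ is the length flown with $\gamma\in J$. Straight segments are atoms of $\nu$. The density $r$ of its absolutely continuous part is the radius of curvature. Conversely, every finite positive measure with $r\ge1/\bar\kappa$ defines a lofted path with $|\kappa|\le\bar\kappa$, by inverting

$$\Lambda(\gamma)=\nu([\gamma,\gamma_0]).$$

The displacement and the height of the apex are linear in $\nu$.

The speed is replaced by

$$\xi=\Xi(z,\gamma):=\int_{\bar E+b\sin\gamma}^{z}\frac{d\zeta}{A(\zeta,\gamma)}.\tag{6}$$

This is the distance that the vehicle would cover in straight flight before slowing to $\bar V$. For each $\gamma$, it maps $E\ge\bar E$ increasingly onto $\xi\ge0$. Equation (2) gives

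$$(\xi+s)_s=\kappa\,(\Xi'-\omega^2\kappa).\tag{7}$$

Along a lofted trajectory in $\mathcal D$, the quantity $\xi+s$ is therefore a Lipschitz function $\eta(\gamma)$. It satisfies

$$\frac{d\eta}{d\gamma}=G(\gamma,\eta-\Lambda,r),\qquad G(\gamma,\xi,r):=\Xi'+\frac{\omega^2}{r},\tag{8}$$

where $\Xi'$ and $\omega$ are evaluated at the $z$ determined by $(\xi,\gamma)$. Relaxing (8) gives a problem in a finite positive measure $\nu$ and an absolutely continuous function $\eta$.

**P1**: maximize $\eta(\gamma_{\rm f})-\Lambda(\gamma_{\rm f})$ subject to:

- *Dynamics*: $d\eta/d\gamma\ge G(\gamma,\eta-\Lambda,r)$ almost everywhere.
- *State constraint*: $\eta\ge\Lambda$ and $\int(\sin\gamma)_+\,d\nu\le y_{\max}-y_0$.
- *Control constraint*: $r\ge1/\bar\kappa$.
- *Initial condition*: $\eta(\gamma_0)=\Xi(E_0+b\sin\gamma_0,\gamma_0)$.
- *Final condition*: $\int(\cos\gamma,\sin\gamma)\,d\nu=(x_{\rm f}-x_0,\ y_{\rm f}-y_0)$.

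The ceiling has become one linear inequality, and the final time has disappeared.

### 3.3 Lossless Convexification

**Theorem 1** *Let $\gamma_{\max}=\gamma_0$, and let Assumptions 1 and 2 hold. Then P1 is a convex program. It is feasible if and only if some admissible trajectory has $E_{\rm f}\ge\bar E$. In that case:*

*(i) P1 has exactly one solution $(\nu^*,\eta^*)$;*

*(ii) this solution satisfies (8) almost everywhere;*

*(iii) the path defined by $\nu^*$ is the unique global optimum of P0 among all admissible trajectories, lofted or not.*

**Corollary 1** *Under the same assumptions, consider lofted trajectories with a common initial state, final angle, ceiling and curvature bound, and with $E_{\rm f}\ge\bar E$. Their end points may differ. Their measures $\nu$ form a convex set, on which the final value of $\xi$ is concave. Consequently, the set of end points reachable with at least a given speed $V\ge\bar V$ is convex. Every local optimum of P0 among lofted paths that has $E_{\rm f}\ge\bar E$ is global.*

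The proofs are in Appendix A. The corollary means that stored trajectories can be interpolated through their measures. The interpolated path respects the ceiling, and it arrives no slower than the slowest of them.

**Remark 1** In [1] the control constraint is an angle-of-attack limit $|\ell|\le\ell_{\max}$. The choice $\bar\kappa=\ell_{\max}+1/(2\bar E)$ relaxes that limit. If Theorem 1 applies with this $\bar\kappa$ and the solution respects the limit, it is also the global optimum under the limit. If $1/(2\bar E)\le\ell_{\max}$, the choice $\bar\kappa=\ell_{\max}$ always gives a trajectory that respects the limit.

### 3.4 Global Optimality with an Initial Pull-Up

If $\gamma_{\max}>\gamma_0$, the optimal flight path angle need not be monotone. In this case the maximum principle provides a global certificate.

#### 3.4.1 Maximum Principle

The Hamiltonian of (2) is

$$H=\lambda_x\cos\gamma+\lambda_y\sin\gamma-\mu(A+bE\kappa^2)+N\kappa.$$

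An admissible trajectory is called a *regular extremal* if, almost everywhere,

$$H=0,\qquad H_\kappa=0,\qquad \mu_s=-H_z,\qquad N_s=-H_\gamma-\tau,\tag{9}$$

for multipliers with the following properties:

- $\lambda_x$ is constant;
- $\lambda_y$ is non-decreasing, and locally constant where $y<y_{\max}$;
- $\mu>0$ and $N$ are Lipschitz;
- $\tau$ is bounded, non-negative where $\gamma=\gamma_{\rm f}$, non-positive where $\gamma=\gamma_{\max}$, and zero elsewhere.

These are the normal conditions of the state-constrained maximum principle [14], with unsaturated control and Lipschitz $N$. Their necessity is not used.

#### 3.4.2 Sufficiency

**Theorem 2** *Let Assumption 1 and (5) hold, with $0\le\gamma_0\le\gamma_{\max}\le|\gamma_{\rm f}|$. Suppose that a regular extremal satisfies*

$$E_{\rm f}\ge\bar E,\qquad |u|\le\tfrac23,\qquad E\ge2E_{\rm T}\ \text{ wherever }\kappa>0.\tag{10}$$

*Then it consists of at most one initial pull-up followed by a lofted arc, and it is the unique global optimum of P0. This holds for every $\bar\kappa$ for which the extremal is admissible.*

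Since $\bar\kappa$ may be arbitrarily large, the extremal is also optimal under any angle-of-attack limit that it satisfies. The proof is in Appendix C. It compares trajectories at equal $z$ where $u$ decreases, and at equal $\gamma$ where $u$ increases.

## 4 Sharpness of the Speed Threshold

The next result shows that the optimization problem itself changes character at $E_{\rm T}$.

**Theorem 3** *Let $a>0$, $-\pi/2<\gamma_{\rm f}<0$, and $\gamma_{\rm f}+\pi/2<\gamma_0=\gamma_{\max}<\pi/2$. For every $\delta\in(0,1)$ there are $b>0$, $\bar\kappa$ and boundary data such that Assumptions 1 and 2 hold with $\bar E=E_{\rm T}$, and:*

*(i) P0 has a local optimum with $(1-\delta)E_{\rm T}<E_{\rm f}<E_{\rm T}$, while its global optimum has $E_{\rm f}>E_{\rm T}/\delta$;*

*(ii) for some $E_1\in((1-\delta)E_{\rm T},E_{\rm T})$, the set of admissible paths with $E_{\rm f}\ge E_1$ is disconnected.*

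*Both statements also hold within the class of lofted paths.*

In these instances, the lofted paths with $E_{\rm f}\ge E_{\rm T}$ form a convex set by Corollary 1. Those with $E_{\rm f}\ge E_1$ are not the continuous image of any convex set. Hence no other choice of variables can extend this convexity below the threshold in general. The proof is in Appendix D.

## 5 Conclusion

Under Assumptions 1 and 2, with the flight path angle confined between its boundary values, the nonlinear free-time glide problem is a convex program. The flight path angle is the independent variable, the radius of curvature is the control, and a straight-flight distance replaces the speed. The speed threshold is sharp. With an initial pull-up, regular extremals within the envelope of Theorem 2 are globally optimal.

For the pull-up case, the result is a certificate and no convex program is obtained. The boost phase, variable density and arcs that saturate an angle-of-attack limit are not covered. No numerical experiments are reported.

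## Appendix A: Proof of Lossless Convexification

**(a) Domain.** By (1) and Assumption 1, $E_s\le a(\bar E-E)$. Thus $(E-\bar E)\exp(as)$ is non-increasing. Every admissible trajectory with $E_{\rm f}\ge\bar E$ therefore stays in $\mathcal D$.

**(b) Comparison.** Along a fixed path, (2) is a scalar equation that is locally Lipschitz in $z$ while $E>0$. Call an absolutely continuous function $\hat z$ a *subsolution* if $\hat E>0$, if it has the prescribed initial value, and if it satisfies the first equation of (2) with $\le$.

Since $E_s\le1$, the solution cannot blow up. Gronwall's inequality then shows that it exists on the whole path and satisfies $z\ge\hat z$. Equality at the final point forces $z\equiv\hat z$.

**(c) Semicontinuity.** Since $(\sin\gamma)_x=\kappa$, the paths that satisfy the geometric constraints of P0 form a compact set in $C^1$. Take a convergent sequence of admissible paths along which $E$ is uniformly bounded away from zero.

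The functions $z(x)$ are equi-Lipschitz, so a subsequence converges uniformly. The curvatures converge weakly. By weak lower semicontinuity of weighted integrals of $\kappa^2$, the limit of $z$ is a subsolution along the limit path. By (b), the limit path is admissible and $E_{\rm f}$ is upper semicontinuous along such sequences.

**(d) A tangent inequality.** For $(z,\gamma),(z,\bar\gamma)\in\mathcal D$,

$$A(\gamma)-A(\bar\gamma)\cos(\gamma-\bar\gamma)-A'(\bar\gamma)\sin(\gamma-\bar\gamma)=\int_{\bar\gamma}^{\gamma}(A+A'')(\theta)\sin(\gamma-\theta)\,d\theta.$$

By (4), the right side is positive unless $\gamma=\bar\gamma$. Every solution of (2) therefore satisfies

$$-\frac{z_s}{A(z,\bar\gamma)}\ge\cos(\gamma-\bar\gamma)+h(z,\bar\gamma)\sin(\gamma-\bar\gamma),\tag{11}$$

with strict inequality where $\gamma\ne\bar\gamma$. Moreover, $h(z(s),\bar\gamma)$ increases with $s$, because $h_z<0$ and $z_s<0$.

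**(e) Proof of Lemma 1.** Since $\gamma\ge\gamma_{\rm f}$, the path also lies below its final tangent. The majorant is thus obtained by replacing at most countably many arcs by chords that are tangent at both ends. The new $\sin\gamma$ equals the old one on the contact set and is constant on each chord. All geometric constraints are preserved.

Consider a chord with direction $\bar\gamma$ and length $l$. Let $n\le0$ be the signed distance of the original arc from the chord, so that $n_s=\sin(\gamma-\bar\gamma)$ and $n=0$ at both ends. Along the arc, $(z,\bar\gamma)\in\mathcal D$, since this holds at its final end and $z$ decreases. Integrating (11) gives

$$\Xi(z_{\rm start},\bar\gamma)-\Xi(z_{\rm end},\bar\gamma)>l+\int h\,dn=l-\int n\,dh\ge l.$$

Put $\hat z=z$ outside the chords. On each chord, let $\Xi(\hat z,\bar\gamma)$ interpolate its end values linearly. Then $\hat z$ is Lipschitz. It satisfies (2) almost everywhere outside the chords and is a strict subsolution on each chord. The lemma follows from (b). From Assumption 2, only $A+A''>0$ and $h_z<0$ were used. ∎

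**(f) Convexity.** At fixed $\gamma$ we have $\partial_\xi=A\partial_z$. Hence $\partial_\xi\Xi'=-h$ and $\partial_\xi\omega=\beta/2$, so that

$$G_{rr}=\frac{2\omega^2}{r^3},\qquad G_{\xi r}=-\frac{\omega\beta}{r^2},\qquad G_{\xi\xi}=-Ah_z+\frac{\beta^2/2+A\omega\beta_z}{r}.$$

For $r\ge1/\bar\kappa$, (4) gives

$$G_{\xi\xi}-\frac{G_{\xi r}^2}{G_{rr}}=-A\left(h_z-\frac{\omega}{r}\beta_z\right)>0.$$

Thus $G$ is strictly convex in $(\xi,r)$. Since $\Lambda$ and $r$ are linear in $\nu$, P1 is convex.

**(g) Exactness.** By (a) and (8), an admissible lofted trajectory with $E_{\rm f}\ge\bar E$ gives a feasible point of P1. Its objective is the final value of $\xi$, which increases with $E_{\rm f}$.

Conversely, let $(\nu,\eta)$ be feasible. Along the path of $\nu$, put $\hat\xi(s)=\eta(\gamma(s))-s$. This is non-negative, because $s\le\Lambda(\gamma(s))$. It is absolutely continuous, because $\gamma$ is monotone and Lipschitz.

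Almost everywhere on $\{\kappa\ne0\}$ we have $r=-1/\kappa$. Almost everywhere on $\{\kappa=0\}$ we have $\hat\xi_s=-1$. Therefore

$$\hat\xi_s\le-1-\omega^2\kappa^2+\Xi'\kappa.$$

By (7), the corresponding $\hat z$ is a subsolution. By (b), the path is admissible, and its true final $\xi$ is at least the objective of $(\nu,\eta)$. Equality holds only if (8) holds.

Together with Lemma 1, this proves the feasibility statement. It also shows that the optimal values correspond and that every solution of P1 satisfies (8). By (a) and (c), P0 has a solution. Every solution is lofted by Lemma 1, and so gives a solution of P1.

**(h) Uniqueness.** The midpoint of two solutions of P1 is a solution, so all three satisfy (8). By strict convexity, the two solutions have the same $\eta-\Lambda$ and $r$ almost everywhere. By (8), they have the same $\eta$, and hence the same $\Lambda$ almost everywhere. Left continuity of $\Lambda$ and equality of the objectives give equality everywhere. This proves Theorem 1. ∎

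**(i) Proof of Corollary 1.** Take a convex combination of two pairs $(\nu,\eta)$. By (f), it is feasible for P1 with the combined end point. By (g), its true final $\xi$ is at least the combination of the two final values. This proves convexity and concavity. The statement on end points follows with Lemma 1.

Along a segment of measures, $\int_{[\gamma,\gamma_0]}\cos\theta\,d\nu(\theta)$ varies continuously, uniformly in $\gamma$. The angles $\gamma(x)$ are equi-Lipschitz, so the paths vary continuously in $C^1$. Concavity then shows that a local optimum is global. ∎

## Appendix B: Aerodynamic Inequalities

**(a) Closed forms.** Write $\sigma=\sin\gamma$, $c=\cos\gamma$, and

$$d=aE,\quad j=\frac{b}{2E},\quad i=\frac{jc^2}{2},\quad q=\sigma+2i,\quad \Pi=1-2jd-j\sigma+j^2c^2.$$

Then $A=\sigma+d+i$. Using $d'=-2jdc$ and $j'=2j^2c$, we obtain

$$h=\frac{c\Pi}{A},\qquad \beta=q\sqrt{\frac{2j}{A}},$$

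$$A+A''=d(1+2j\sigma)+j\sigma^2-i-5j^2\sigma c^2+4j^3c^4.\tag{12}$$

The operator $E\partial_z$ sends $d,j,i$ to $d,-j,-i$. With $\kappa=u/\omega$, this gives

$$EA^2(h_z+u\beta_z)=-cK_1-\tfrac12b\kappa K_2,\tag{13}$$

$$K_1=\Pi(d-i)-j(\sigma-4i)A,\qquad K_2=4iA+q(\sigma+2d).$$

Put $\varepsilon=\sqrt{ab}$, $k=E_{\rm md}/E$ and $w=i/d=k^2c^2$. Then $j=\varepsilon k$ and $d=\varepsilon/(2k)$, and expansion gives

$$\begin{aligned}K_1/d&=1-w-\varepsilon^2(1-4w-w^2)-2k^2\sigma^2-2j\sigma(1-2w),\\ kK_2&=k\sigma^2+\varepsilon\sigma(1+3w)+\varepsilon^2kc^2(2+w).\end{aligned}\tag{14}$$

**(b) Proof of Proposition 1.** Condition (5) gives $\varepsilon\le\frac12$, $k\le\frac14$ and $\sigma\le\frac12$. Hence

$$j\le\tfrac18,\qquad jd\le\tfrac18,\qquad j\le\tfrac d8,\qquad i\le\tfrac d{16}.$$

Assumption 1 gives $\sigma\ge-d$. From (12),

$$A+A''\ge\tfrac{15}{16}d\quad(\sigma\ge0),\qquad A+A''\ge\tfrac{11}{16}d\quad(\sigma<0).\tag{15}$$

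Since $w+\varepsilon^2(1-4w)\le\frac14$, Eq. (14) gives

$$K_1/d\ge\tfrac34-\tfrac18\sigma^2-\tfrac14\sigma_+>0.$$

As $b\bar\kappa\le\varepsilon=2kd$, it remains by (13) to check that $cK_1/d>kK_2$.

- If $0\le\sigma\le\frac12$, then $cK_1/d\ge\frac{\sqrt3}{2}\cdot\frac{19}{32}>\frac12$, whereas $kK_2\le\frac{125}{256}<\frac12$.
- If $\sigma<0$, then $k|\sigma|\le kd=\varepsilon/2$. The first two terms of $kK_2$ have a negative sum, so $kK_2\le\frac{33}{256}c^2<\frac58c\le cK_1/d$. ∎

**(c) Monotonicity.** The following lemma is used in Appendix C.

**Lemma 2** *Let Assumption 1 and (5) hold, with $\gamma_{\max}\le|\gamma_{\rm f}|$. Fix $u$ with $|u|\le\frac23$. On an interval of angles, let $R(\gamma)$ satisfy $R'=-(1+R^2)$ apart from finitely many downward jumps, which may occur at the end points. Put $\Gamma=h+u\beta-R$. Then, within $\mathcal D$:*

*(i) $\Gamma_z<0$, provided that $u\le0$ or $\gamma\ge0$;*

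*(ii) at fixed $z$, if $\gamma_1<\gamma_2$ and $\Gamma\le0$ at one of these angles, then $\Gamma/(A\omega)$ is strictly smaller at $\gamma_1$ than at $\gamma_2$. For $u>0$, this requires $\sin\gamma\ge-aE/2$ on $[\gamma_1,\gamma_2]$.*

*Proof.* Now $|\sigma|\le d$, so $A\le\frac{33}{16}d$ and $\frac58\le\Pi\le1$. For $\kappa=u/\omega$ we have

$$b\kappa^2/a=u^2A/d\le\tfrac49\cdot\tfrac{33}{16}<1.$$

Thus (b) proves (i) for $u\le0$. For $u>0$ and $\sigma\ge0$, it follows from (13), since $K_1,K_2>0$.

For (ii), let $\varphi=\Gamma/(A\omega)$. Its jumps are upward, so it suffices to show that $\varphi'>0$ wherever $\Gamma\le0$. Using $(A\omega)'/(A\omega)=h/2-jc$ and $R=h+u\beta-\Gamma$, we find

$$A\omega\varphi'=\frac{A+A''}{A}+u(\beta'+2h\beta)+(u\beta-\Gamma)^2-\Gamma\left(\tfrac52h-jc\right).$$

The last term is non-negative, because $\frac52\Pi\ge\frac{25}{16}>jA$. The first two terms, multiplied by $A$, equal

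$$A+A''+2u\sqrt{iA}\,X,\qquad X=1-j\sigma+3j^2c^2+\frac{3q\Pi}{2A}.\tag{16}$$

If $\sigma\ge0$, then $\sqrt{iA}\le\frac{\sqrt{33}}{16}d$ and $0\le q/A\le\frac6{11}$, so $0<X<1.87$. The last term of (16) exceeds $-0.9d$.

If $\sigma<0$, then $\sqrt{iA}\le\frac{\sqrt{17}}{16}d$ and $q/A\le\frac2{17}$, so $X<1.35$. When $u>0$, the extra condition gives $q/A\ge-1$, so $X\ge-\frac12$. For either sign of $u$, the last term of (16) exceeds $-0.47d$.

In both cases (16) is positive by (15). ∎

In particular, suppose that $\Gamma\ge0$ at some point. Where the lemma applies, lowering $z$ or raising $\gamma$ at fixed $u$ then makes $\Gamma>0$.

## Appendix C: Proof of Theorem 2

A star denotes values on the extremal, and $u(s)$ is its normalized curvature.

**(a) Curvature equation.** By (9), $N=2\mu A\omega u$, so $u$ is Lipschitz. Also,

$$C_*:=\lambda_x\cos\gamma+\lambda_y\sin\gamma=\mu A(1-u^2)>0.$$

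Put $R_*=(-\lambda_x\sin\gamma+\lambda_y\cos\gamma+\tau)/C_*$. The costate equations become

$$(\log\mu A)_s=\kappa(h+u\beta),\qquad \frac{N_s}{\mu A}=h(1+u^2)+\frac{2u^2\omega'}{\omega}-(1-u^2)R_*.$$

Differentiate $N=2\mu A\omega u$ and use $\omega_s=\omega'\kappa-\frac12\beta(1+u^2)$. This gives

$$2\omega u_s=(1-u^2)\Gamma_*,\qquad \Gamma_*=h+u\beta-R_*.\tag{17}$$

**(b) Shape.** Consider a maximal interval on which $u>0$. There $\gamma$ increases strictly, so no state constraint is active in its interior. Thus $\lambda_y$ is constant, and $R_*$ is a function of $\gamma$ with $R_*'=-(1+R_*^2)$. Since $\gamma$ ends at its lower bound, the interval ends before $s_{\rm f}$, with $u=0$.

If $u$ also vanished at its left end, (17) would give $\Gamma_*\ge0$ at the left end and $\Gamma_*\le0$ at the right end, as one-sided limits. This contradicts Lemma 2, since $z$ has decreased and $\gamma$ has increased. Hence $\{u>0\}=[0,s_{\rm p})$ for some $s_{\rm p}\ge0$.

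On this interval $\gamma\ge0$, and $u$ is non-increasing. Otherwise $u$ would pass some level with $\Gamma_*>0$ and return to it with $\Gamma_*\le0$, again contradicting Lemma 2. Write $(z_{\rm p},\gamma_{\rm p})$ for the state at $s_{\rm p}$.

The path thus has a single apex, possibly a level segment, at some height $y_{\rm a}^*$. There $C_*=\lambda_x$, so we may normalize $\lambda_x=1$. The multiplier $\lambda_y$ equals a constant $\lambda^-$ during the climb and a constant $\lambda^+\ge\lambda^-$ during the descent. The two are equal unless $y_{\rm a}^*=y_{\max}$. Define

$$C(\gamma)=\cos\gamma+\min(\lambda^-\sin\gamma,\ \lambda^+\sin\gamma).$$

Then $C_*=C(\gamma_*)$, and for every $y_{\rm a}\le y_{\max}$,

$$\int C_*\,ds\le x_{\rm f}-x_0+\lambda^-(y_{\rm a}-y_0)+\lambda^+(y_{\rm f}-y_{\rm a}).\tag{18}$$

The set where $C>0$ is an interval containing $[\gamma_{\rm f},\gamma_{\rm p}]$. On it, $R=C'/C$ is as in Lemma 2. By the signs of the multipliers, this remains true if its value at the single angle $\gamma_*(s)$ is replaced by $R_*(s)$. Below, $\Gamma(z,\gamma,u)$ is formed with this $R$.

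**(c) Extension of the curvature.** Let $s_1(\gamma)$ be the first $s\ge s_{\rm p}$ with $\gamma_*(s)\le\gamma$. Let $s_2(z)$ be the inverse of $z_*(s)$. Define

$$U(z,\gamma)=\begin{cases}\min_{[s_1,s_2]}u,&s_1\le s_2,\\ \max_{[s_2,s_1]}u,&s_2\le s_1.\end{cases}\tag{19}$$

By (b), $U=u$ on the extremal. Also, $U=u(s_2(z))$ for $z>z_{\rm p}$, and $U\le0$ for $z\le z_{\rm p}$. The function $U$ is Lipschitz and non-decreasing in $z$.

Put $f(\gamma)=u(s_1(\gamma))$. For $s\ge s_{\rm p}$ we have $u=f(\gamma_*)$, and (17) gives

$$(u^2)_s=(1-u^2)\Gamma_*\kappa.\tag{20}$$

So $f^2$ is Lipschitz. The non-positive function $f$ is then continuous, of bounded variation, and locally Lipschitz away from its zeros. By the Banach–Zarecki theorem it is absolutely continuous.

The change of $U$ between two angles is at most the variation of $f$ between them. Hence $U$ is continuous and belongs to $W^{1,1}$.

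**(d) A differential form.** Set

$$\hat\mu=\frac{C_+}{A(1-U^2)},\qquad \hat N=2\hat\mu A\omega U,\qquad \vartheta=-\hat\mu\,dz-\hat N\,d\gamma.$$

Along any solution of (2),

$$\vartheta=\left[C_++\hat\mu A(\omega\kappa-U)^2\right]ds\ge C\,ds,\tag{21}$$

with equality on the extremal. Let $Q=\hat N_z-\hat\mu_\gamma$. It vanishes almost everywhere on $\{C\le0\}$. Where $C>0$,

$$\frac Q{\hat\mu}=\Gamma(z,\gamma,U)+\frac{2\left[A\omega(1+U^2)U_z-UU_\gamma\right]}{1-U^2}.\tag{22}$$

**(e) Sign of $Q$.** View the extremal as a graph $\gamma_*(z)$. We claim that, almost everywhere in $\mathcal D\cap\{C>0\}$ over the range of $z_*$, the function $Q$ has the strict sign of $\gamma-\gamma_*(z)$. Two Sobolev functions have equal gradients almost everywhere on the set where they agree. There are three cases.

*Case 1: $U=u(s_2(z))$.* This includes all $z>z_{\rm p}$. Here $U_\gamma=0$, and $U_z\ge0$ gives $\Gamma_*(s_2)\le0$. By (17) and (22),

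$$\frac{Q}{\hat\mu A\omega}=\frac{\Gamma}{A\omega}-\frac{\Gamma_*}{A_*\omega_*}.$$

Lemma 2(ii) gives the claim. Its extra condition holds when $U>0$, because then every negative angle has $E(z,\gamma)\ge E_*\ge2E_{\rm T}$, by (10).

In the other two cases $z<z_{\rm p}$ and $U\le0$. The point is above the graph when $s_1<s_2$, and below it when $s_2<s_1$.

*Case 2: $U=f(\gamma)$ and $\gamma<\gamma_{\rm p}$.* Here $U_z=0$. By (20) and (22),

$$Q/\hat\mu=\Gamma(z,\gamma,U)-\Gamma(z_*(s_1),\gamma,U).$$

Lemma 2(i) gives the claim.

*Case 3: the remaining points.* Either the extremum in (19) is attained only in the interior of the interval, or $\gamma>\gamma_{\rm p}$ and it is attained at the fixed end $s_{\rm p}$. In both situations $\nabla U=0$ almost everywhere, so $Q/\hat\mu=\Gamma(z,\gamma,U)$. Let $\bar s$ attain the extremum.

Above the graph, $\bar s<s_2$ is a minimum point. Hence there are $s_n\downarrow\bar s$ with $\Gamma_*(s_n)\ge0$ and $\gamma_*(s_n)\le\gamma$. Lemma 2(ii) and passage to the limit give $\Gamma(z_*(\bar s),\gamma,U)\ge0$. Since $z<z_*(\bar s)$, Lemma 2(i) gives $Q>0$.

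Below the graph, $\bar s$ is a maximum point with $s_2<\bar s<s_1$. The same argument applies with the inequalities reversed. This proves the claim.

**(f) Comparison of curves.** Let $\gamma_{\rm c}(z)$ be the graph of another solution of (2) in $\mathcal D$, with bounded curvature and the same end points in the $(z,\gamma)$-plane. Green's theorem holds for continuous $W^{1,1}$ forms by mollification. It gives

$$\int_*\vartheta-\int_{\rm c}\vartheta=\int_{z_*(s_{\rm f})}^{z_*(0)}\int_{\gamma_*(z)}^{\gamma_{\rm c}(z)}Q\,d\gamma\,dz\ge0.$$

The inequality is strict if the graphs differ, since $C>0$ near the extremal. By (21),

$$\int_{\rm c}C\,ds\le\int C_*\,ds,\quad\text{with equality only for the extremal.}\tag{23}$$

**(g) Conclusion.** Take any admissible trajectory whose final speed is at least that of the extremal. It stays in $\mathcal D$. Let $s_{\rm a}$ be a highest point, with altitude $y_{\rm a}$. Since $\gamma_0\ge0>\gamma_{\rm f}$, we have $\gamma(s_{\rm a})=0$.

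First, apply Lemma 1 after $s_{\rm a}$, so that $\gamma\le0$ there. This part then contributes $x_{\rm f}-x(s_{\rm a})+\lambda^+(y_{\rm f}-y_{\rm a})$ to $\int C\,ds$.

Second, consider the part before $s_{\rm a}$. There $z\ge E(s_{\rm a})\ge\bar E$, so $(z,0)\in\mathcal D$ and $h_0(s)=h(z(s),0)$ is increasing. Let $s_{\rm b}$ be the first point of $[0,s_{\rm a}]$ with both $\gamma\le0$ and $h_0\ge\lambda^-$. If there is none, put $s_{\rm b}=s_{\rm a}$.

Modify the graph $\gamma(z)$ by replacing it with $\gamma_+$ before $s_{\rm b}$, and with $0$ between $s_{\rm b}$ and $s_{\rm a}$. The result is again the graph of a solution of (2). By (11), each replaced element contributes

$$-\frac{dz}{A(z,0)}\ge dx+h_0\,dy$$

to the new integral, where $dx$ and $dy$ refer to the original path. The inequality is strict where $\gamma\ne0$.

On descents before $s_{\rm b}$ we have $h_0<\lambda^-$, so $h_0\,dy\ge\lambda^-dy$. After $s_{\rm b}$,

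$$\int_{s_{\rm b}}^{s_{\rm a}}(h_0-\lambda^-)\,dy=(h_0(s_{\rm b})-\lambda^-)(y_{\rm a}-y(s_{\rm b}))+\int_{s_{\rm b}}^{s_{\rm a}}(y_{\rm a}-y)\,dh_0\ge0.$$

The modified first part therefore contributes at least $x(s_{\rm a})-x_0+\lambda^-(y_{\rm a}-y_0)$.

Third, if the final $z$ exceeds $z_*(s_{\rm f})$, continue in straight flight at the angle $\gamma_{\rm f}$ until they agree. This increases the integral strictly, since $C(\gamma_{\rm f})>0$.

By (18), the resulting curve has $\int C\,ds\ge\int C_*\,ds$. The inequality is strict if any step changed the curve; note that a change in the first step makes the third step non-trivial. By (23), nothing was changed and the trajectory is the extremal. ∎

## Appendix D: Proof of Theorem 3

Scale lengths so that $a=1$. We first set $b=0$, in which case $E_s=-\sin\gamma-E$.

**(a) A reference path.** Put $\Theta=\gamma_0-\gamma_{\rm f}\in(\pi/2,\pi)$. The reference path, marked by a star, consists of three pieces:

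- a segment of length $L_1$ at the angle $\gamma_0$;
- a circular arc of radius $r_0=1/\bar\kappa$ from $\gamma_0$ to $\gamma_{\rm f}$, lying over $[x_1,x_2]$;
- a segment of length $L_2=-L_1\cos\Theta$ at the angle $\gamma_{\rm f}$.

This path fixes the end points. Place the ceiling above the intersection of the initial and final tangents, and choose $E_0$ so that $E=r_0^2$ at the apex.

On the arc, $E_*=r_0e(\gamma)$, where $de/d\gamma=\sin\gamma+r_0e$ and $e(0)=r_0$. Hence $e>0$, and $e\to1-\cos\gamma$ uniformly as $r_0\to0$. For small $r_0$, $E_*$ is positive throughout. On the last segment it increases toward $E_{\rm T}$.

**(b) A weight function.** Let $M_*=\exp(s-s_{\rm apex})$. Define $W$ on the whole path and $Z$ on the arc by

$$W_x=M_*(\cos\gamma_*+E_*\kappa_*),\qquad Z_x=W\sec^3\gamma_*,\qquad Z(x_1)=Z(x_2)=0.$$

The last condition fixes the additive constant in $W$. With $p=\tan\gamma$, on the arc,

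$$\frac1{r_0^2}\frac{d^2Z}{dp^2}=M_*(\cos\gamma-e)\cos^3\gamma\ \longrightarrow\ (2\cos\gamma-1)\cos^3\gamma=\frac{d^2F}{dp^2},$$

where $F=p\,(\gamma-\tan\frac\gamma2)$. Thus $Z/r_0^2$ tends in $C^1$ to $F$ minus its chord.

The ratio $F/p$ is odd and strictly increasing. Hence the graph of $F$ lies below the two secants from the origin to its end points, while its chord is positive at $p=0$.

Fix $r_0$ small enough. Then, for some $c_0>0$,

$$-Z\ge c_0\min(x-x_1,\ x_2-x),\qquad W(x_1)<0<W(x_2).\tag{24}$$

Since $W_x>0$ on both segments, $W\le W(x_1)$ on the first and $W\ge W(x_2)$ on the last.

**(c) Strict local optimality.** For a nearby admissible path put

$$\phi=y_*-y,\qquad v=\sin\gamma-\sin\gamma_*,\qquad \zeta=E-E_*-\phi.$$

We have $(E+y)_x=-E\sec\gamma$, and $\sec\gamma$ is convex in $\tan\gamma$. Therefore

$$\zeta_x\le-(\zeta+\phi)\sec\gamma+E_*\sin\gamma_*\,\phi_x.$$

Let $M_x=M\sec\gamma$ with $M(x_0)=M_*(x_0)$. Integration by parts gives

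$$M(x_{\rm f})(E_{\rm f}-E_{\rm f}^*)\le-\int M\phi\left[\sec\gamma\,(1+E_*\sin\gamma_*)+(E_*\sin\gamma_*)_x\right]dx.$$

At $\gamma=\gamma_*$ the bracket equals $\cos\gamma_*+E_*\kappa_*$. As the $C^1$ distance tends to zero, $\phi_x=-v\sec^3\gamma_*\,(1+o(1))$, and so

$$M(x_{\rm f})(E_{\rm f}-E_{\rm f}^*)\le-I+o(\|v\|_{L^1}),\qquad I=\int Wv\sec^3\gamma_*\,dx.\tag{25}$$

The constraints give $v\le0$ on the first segment, $v_x\ge0$ on the arc, and $v\ge0$ on the last segment. By (24), for some $c_1>0$,

$$I\ge c_1\left(\int_{\rm segments}|v|\,dx+\int_{x_1}^{x_2}\min(x-x_1,x_2-x)\,v_x\,dx\right).$$

If $v$ vanishes somewhere in the first half of the arc, the expression in parentheses is at least $\int v_-$. Otherwise $v$ vanishes in the second half, and the expression is at least $\int v_+$. Since $\int\phi_x\,dx=0$, the integrals $\int v_-$ and $\int v_+$ are within a fixed factor of each other.

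Thus $I\ge c_2\|v\|_{L^1}$ for some $c_2>0$. By (25), the reference path is a strict local optimum, for every $L_1$.

**(d) A much faster path.** In the measure $\nu$ of the reference path, replace the two atoms by a single atom with the same displacement. Its direction lies between $\gamma_{\rm f}$ and $\gamma_0$, and its length is $L_1\sin\Theta$. The new path is lofted and has the same boundary data.

The first reference segment gives $E_0+1\ge\sin\gamma_0\exp(L_1)$. Along any path, $(E+1)_s\ge-(E+1)$. Everywhere on the new path, therefore,

$$E+1\ge\sin\gamma_0\,\exp\!\big(L_1(1-\sin\Theta)-r_0\Theta\big).$$

Fix $L_1$ so large that the new path has $E>E_{\rm T}/\delta$ and the reference path has $(1-\delta)E_{\rm T}<E_{\rm f}^*<E_{\rm T}$.

**(e) Positive induced drag.** Among the paths that satisfy the geometric constraints, choose a small closed $C^1$ ball about the reference path. On this ball $E$ is bounded away from zero, and the center is the unique maximizer. For $b=0$, $E_{\rm f}$ is continuous in $C^1$. By compactness, its maximum on the boundary sphere is strictly less than $E_{\rm f}^*$.

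As $b\downarrow0$, the term $bE\ell^2$ tends to zero uniformly on the ball and on the path in (d). The final speeds therefore converge uniformly. For small $b>0$, let $E_1$ be the value at the center. Then:

- $E_1>(1-\delta)E_{\rm T}$;
- all values on the ball are less than $E_{\rm T}$;
- all values on the sphere are less than $E_1$;
- the path in (d) has $E_{\rm f}>E_{\rm T}/\delta$.

By Appendix A(c), the maximum over the ball is attained, necessarily in its interior. This proves (i). The set $\{E_{\rm f}\ge E_1\}$ meets both the inside and the outside of the ball but misses the sphere. This proves (ii). The same argument applies to the closed subset of lofted paths.

Finally, on $\mathcal D$ with $\bar E=E_{\rm T}$, the quantities $\varepsilon,k,j,w$ tend to zero uniformly as $b\downarrow0$. By (12) and (14), $(A+A'')/d\to1$ and $K_1/d\to1$, while $K_2/d$ stays bounded. Since $\bar\kappa$ is fixed and $\cos\gamma$ is bounded away from zero, (13) shows that Assumption 2 holds for small $b$. ∎
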